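# A short proof that SMCDiff is asymptotically exact for motif-scaffolding

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model of protein backbones can propose a *scaffold* for a given *motif* if one can sample its conditional distributions. The particle filter SMCDiff of Trippe et al. (2023) does so exactly in the limit of many particles, provided the model is exact. But their proof imports the convergence theory of particle filters. We give a self-contained proof that applies one elementary inequality at each diffusion step. The inequality, adapted from Lindsten, Douc and Moulines (2015), shows that a single ratio of particle sums is monotone in expectation. The proof (1) handles directly the residual resampling that SMCDiff uses and (2) strengthens convergence in distribution to convergence in total variation.

## 1 Introduction

Many protein design tasks fix a functional fragment, the motif, and ask for a scaffold that holds it in place. Given a generative model of whole backbones, this is a conditional sampling problem. SMCDiff approaches it by noising the motif and then denoising $K$ candidate scaffolds, favoring at each step those that best predict the next, cleaner motif. The main theorem of Trippe et al. (2023, Proposition 4.1) says that, for an exact model, a randomly chosen candidate converges in distribution to the true conditional as $K\to\infty$.

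The difficulty is that resampling makes the candidates dependent. The usual remedy is to show that the whole population approximates its target, tracking errors through every weighting, resampling and move. But the theorem concerns the law of just one particle, and for that a lower bound suffices. A probability measure that dominates $a$ times another is within $1-a$ of it in total variation.

We obtain such a bound from independence and the convexity of $1/u$. The proof uses no law of large numbers, variance estimate, continuity argument or auxiliary particle system. Section 4 contains all of it.

### 1.1 Related work

**Convergence of particle filters.** Trippe et al. write their sampler as a Feynman–Kac model and cite Chopin and Papaspiliopoulos (2020, Proposition 11.4). They appeal to Chopin (2004) for residual resampling and treat the last step by continuity. The standard elementary route is an induction on mean squared error, with separate estimates for moving, reweighting and resampling (Crisan and Doucet, 2002). Recent finite-sample analyses use telescoped local errors (Strasman et al., 2026), second-order expansions of the bias (Zhu and Lu, 2026), or the fluctuations of a martingale for the normalizing constant (Golowich et al., 2026). By contrast, our proof never estimates a fluctuation.

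**Lower bounds on the law of one particle.** The closest work is Lindsten, Douc and Moulines (2015, Theorem 1), on particle Gibbs with multinomial resampling. They remove a particle from a denominator, apply Jensen's inequality, and repeat over time. That idea is theirs, and Lemma 4.1 is a version of it. We simplify its use in two ways. First, we absorb all the losses into one additive constant, which leaves no recursion of coefficients to unwind. Second, we sum over particles instead of using their identical distribution, so residual resampling needs no separate argument.

Huggins and Roy (2019), building on Andrieu, Lee and Vihola (2018), obtain lower bounds by analyzing a second filter with a frozen trajectory. For multinomial resampling, their total variation bound has essentially the same leading term as ours. We claim a simpler proof, not a new rate.

**Conditional sampling in diffusion models.** Wu et al. (2023) and Cardoso et al. (2024) develop other particle samplers for this task. Corenflos et al. (2025) use particle MCMC to remove the biases that finite $K$ and a finite time horizon cause in SMCDiff.

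## 2 Preliminaries

### 2.1 Motifs and scaffolds

Write a structure at diffusion time $t$ as $x_t=(y_t,s_t)$, with motif $y_t\in\mathbb R^m$ and scaffold $s_t\in\mathbb R^n$. The data have density $q(x_0)$, and the goal is to sample from $q(s_0\mid y_0)$. Conditional densities are ratios of joint densities. Equalities between densities are meant pointwise, using continuous versions where these exist.

### 2.2 Diffusion models

The forward process has transitions
$$q(x_t\mid x_{t-1})=\mathcal N\big(x_t;\sqrt{1-\beta_t}\,x_{t-1},\beta_tI\big),\qquad 0<\beta_t<1,\quad t=1,\dots,T.$$
A *model* is a reverse Markov chain $p(x_{0:T})=p(x_T)\prod_{t=1}^T p(x_{t-1}\mid x_t)$ with $0<p(y_T)<\infty$. We assume there are constants $b_t$ such that
$$0<p(y_{t-1}\mid x_t)\le b_t\qquad\text{for all } y_{t-1},x_t. \tag{1}$$
Trippe et al. use the *Gaussian model*, in which $p(x_T)=\mathcal N(0,I)$ and $p(x_{t-1}\mid x_t)$ is Gaussian with covariance $\beta_tI$. It satisfies (1) with $b_t=(2\pi\beta_t)^{-m/2}$.

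The model is *exact* if $p(x_{0:T})=q(x_{0:T})$, that is, if the reverse transitions agree and the laws at time $T$ agree. Trippe et al. assume the first in their proposition and the second in their Section 2.2. Appendix A shows that the second cannot be dropped.

## 3 SMCDiff: The algorithm and its guarantee

### 3.1 The particle filter

Given a motif path $y_{0:T}$, define an initial law, weights and moves by
$$\mu=p(s_T\in\cdot\mid y_T),\qquad w_t(s)=\frac{p(y_{t-1}\mid y_t,s_t=s)}{b_t},$$
$$M_t(s,\cdot)=p(s_{t-1}\in\cdot\mid y_{t-1},y_t,s_t=s).$$
Thus $0<w_t\le1$. The factor $b_t$ cancels when weights are normalized.

> **Algorithm 1 (SMCDiff).** Input: a motif $y_0$ and a number of particles $K$.
>
> 1. Draw $y_{1:T}\sim q(\cdot\mid y_0)$.
> 2. Draw $S_T^1,\dots,S_T^K$ independently from $\mu$.
> 3. For $t=T,\dots,1$:
>    - *Weight.* Set $W_k=w_t(S_t^k)/\sum_jw_t(S_t^j)$.
>    - *Resample.* Of $K$ slots, fill $\lfloor KW_k\rfloor$ with $S_t^k$, for each $k$. Fill each remaining slot independently, choosing $S_t^k$ with probability proportional to $KW_k-\lfloor KW_k\rfloor$.
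>    - *Move.* Apply $M_t$ independently in each slot to obtain $S_{t-1}^1,\dots,S_{t-1}^K$.
> 4. Return $X_K$, chosen uniformly from $S_0^1,\dots,S_0^K$.

In the Gaussian model, $\mu$ does not depend on $y_T$ and $M_t$ does not depend on $y_{t-1}$. Algorithm 1 is then exactly the sampler of Trippe et al. (their Algorithms 1 and 3), followed by the random choice of a particle.

### 3.2 A lower bound gives asymptotic exactness

The first statement contains the theorem of Trippe et al.

**Proposition 3.1.** *Suppose the model is exact and satisfies (1). For every motif $y_0$ there are numbers $a_K\uparrow1$ such that, for all Borel sets $A$,*
$$\mathbb P(X_K\in A)\ \ge\ a_K\,q(s_0\in A\mid y_0).$$
*Hence the law of $X_K$ converges to $q(s_0\mid y_0)$ in total variation, and so in distribution.*

It follows from a bound that holds for every $K$, whether or not the model is exact.

**Proposition 3.2.** *Assume (1), fix any motif path $y_{0:T}$, and let $Z=p(y_{0:T-1}\mid y_T)/(b_1\cdots b_T)$. Then $Z>0$ and, for all Borel sets $A$,*
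$$\mathbb P(X_K\in A\mid y_{0:T})\ \ge\ \frac{KZ}{KZ+T+1}\;p(s_0\in A\mid y_{0:T}).$$

In other words, the output law is a mixture that gives weight $KZ/(KZ+T+1)$ to the model's own conditional.

## 4 Proofs

We need one lemma, whose proof closes the section.

**Lemma 4.1.** *Let $Y_1,\dots,Y_K$ be independent, not necessarily with the same law. Let $f,g$ be measurable with $0\le f\le1$ and $0<g\le1$, and put $F=\sum_kf(Y_k)$ and $G=\sum_kg(Y_k)$. Then for every $c\ge0$,*
$$\mathbb E\,\frac{F}{c+G}\ \ge\ \frac{\mathbb EF}{c+1+\mathbb EG}.$$

**Notation.** Fix $y_{0:T}$. Write $\langle h\rangle_t=\sum_kh(S_t^k)$, and let $\mathbb E_t$ denote expectation given $S_t^1,\dots,S_t^K$. Let $\bar w_t=\langle w_t\rangle_t/K\in(0,1]$ be the mean weight. As is standard (Del Moral, 2004), put $Q_th(s)=w_t(s)\int h(s')\,M_t(s,ds')$.

**Proof of Proposition 3.2.** Given the particles at time $t$, the slots are filled and moved independently, and particle $k$ fills $KW_k$ slots on average. So the particles at time $t-1$ are conditionally independent, and for $h\ge0$,
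$$\mathbb E_t\langle h\rangle_{t-1}=\langle Q_th\rangle_t\,/\,\bar w_t. \tag{2}$$

Set $f_t=Q_t\cdots Q_1\mathbf 1_A$ and $g_t=Q_t\cdots Q_11$, with $f_0=\mathbf 1_A$ and $g_0=1$. Then $0\le f_t\le1$ and $0<g_t\le1$. Consider the ratio
$$R_t=\frac{\langle f_t\rangle_t}{t+\langle g_t\rangle_t}.$$
Lemma 4.1 with $c=t-1$, together with (2) and $\bar w_t\le1$, gives
$$\mathbb E_tR_{t-1}\ \ge\ \frac{\langle f_t\rangle_t/\bar w_t}{t+\langle g_t\rangle_t/\bar w_t}\ =\ \frac{\langle f_t\rangle_t}{t\,\bar w_t+\langle g_t\rangle_t}\ \ge\ R_t. \tag{3}$$
Now $R_0$ is the fraction of final particles that lie in $A$. Chaining (3) and applying the lemma to the initial particles, we get
$$\mathbb P(X_K\in A\mid y_{0:T})=\mathbb ER_0\ \ge\ \mathbb ER_T\ \ge\ \frac{K\mu(f_T)}{T+1+K\mu(g_T)}.$$
Finally, the kernel $Q_t$ has density $p(x_{t-1}\mid x_t)/b_t$. Multiplying these densities and integrating over $s_{0:T}$ gives $\mu(g_T)=Z$, which is therefore positive, and $\mu(f_T)=Z\,p(s_0\in A\mid y_{0:T})$. ∎

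**Proof of Proposition 3.1.** The noise added to the motif is independent of $x_0$. Together with exactness, this gives
$$p(s_0\mid y_{0:T})=q(s_0\mid y_{0:T})=q(s_0\mid y_0). \tag{4}$$
Averaging Proposition 3.2 over $y_{1:T}$ proves the inequality with $a_K=\mathbb E[KZ/(KZ+T+1)]$. Since $Z>0$, monotone convergence gives $a_K\uparrow1$. Applying the inequality to $A$ and to its complement gives
$$\sup_A\big|\mathbb P(X_K\in A)-q(s_0\in A\mid y_0)\big|\le1-a_K\to0.\qquad∎$$

**Proof of Lemma 4.1.** The sum $G_k=\sum_{j\ne k}g(Y_j)$ is independent of $Y_k$, and $G_k\le G\le1+G_k$. By independence and then Jensen's inequality for $1/u$,
$$\mathbb E\,\frac{f(Y_k)}{c+G}\ \ge\ \mathbb Ef(Y_k)\cdot\mathbb E\,\frac1{c+1+G_k}\ \ge\ \frac{\mathbb Ef(Y_k)}{c+1+\mathbb EG}.$$
Sum over $k$. ∎

## 5 Discussion

The guarantee for SMCDiff reduces to inequality (3). The random normalization of the weights, which an error analysis must estimate, enters there only through $\bar w_t\le1$.

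**Other samplers.** The proof uses resampling only through conditional independence and (2). It therefore also covers multinomial and stratified resampling. Appendix B removes the bound on the weights, so that the conclusion holds for the exact reverse process of any data density.

**Limitations.** The constant $Z$ can be exponentially small in $T$, so the bound is not a practical rule for choosing $K$. The more detailed accounting of Lindsten et al. gives better dependence on $T$ under mixing assumptions. Systematic resampling is not covered, because its slots are dependent. Like the original theorem, our statements concern one randomly chosen particle and not the empirical measure of a single run.

## Appendix

Neither part of the appendix is needed for the proofs above.

## A The assumption of an exact model

**The laws at time $T$ must agree.** Let the data be $\mathcal N(v,I)$, where the scaffold part $v_{\mathcal S}$ of $v$ is nonzero. Put $\bar\alpha_t=\prod_{j\le t}(1-\beta_j)$ and $v_t=\sqrt{\bar\alpha_t}\,v$. The true reverse transitions are
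$$\mathcal N\big(v_{t-1}+\sqrt{1-\beta_t}\,(x_t-v_t),\ \beta_tI\big),$$
so a Gaussian model can match them. Its weights do not depend on the scaffold, and resampling keeps each particle once. Started from $\mathcal N(0,I)$, the algorithm returns $\mathcal N((1-\bar\alpha_T)v_{\mathcal S},I)$ for every $K$, whereas the target is $\mathcal N(v_{\mathcal S},I)$. Matching the transitions alone is therefore not enough.

**Why we allow general transitions.** Suppose a Gaussian model is exact. For any fixed $x_1$, Bayes' rule gives
$$q(x_0)=q(x_1)\,\frac{p(x_0\mid x_1)}{q(x_1\mid x_0)},$$
which is a function of $y_0$ times a function of $s_0$. So the motif and scaffold are independent. (Dasgupta et al., 2026, prove related rigidity results.) A proof that exploited this degeneracy would say nothing about filtering, and Section 4 does not use it. Proposition 3.1 allows the scaffold to depend on the motif, and Proposition 3.2 applies to every trained Gaussian model.

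## B Unbounded weights

The exact reverse process of a general data density need not satisfy (1). In that case, run Algorithm 1 with $w_t(s)=q(y_{t-1}\mid y_t,s_t=s)$. A truncation extends the argument.

**Proposition B.1.** *Suppose the model is exact and $0<q(y_0)<\infty$. Then, without assumption (1), the law of $X_K$ converges to $q(s_0\mid y_0)$ in total variation.*

**Proof.** Fix $y_{0:T}$. For $1\le j\le t\le T$, we have
$$Q_t\cdots Q_j1(s)=q(y_{j-1:t-1}\mid y_t,s_t=s),\qquad \mu(Q_T\cdots Q_j1)=q(y_{j-1:T-1}\mid y_T). \tag{5}$$
These quantities are positive and finite, because $0<q(y_0)<\infty$ and the forward transition densities are positive and bounded. In particular the weights are positive and finite, and (2) still holds.

Let $b=\sqrt K$ and $\varepsilon=b/K$. Keep $f_0=\mathbf 1_A$ and $g_0=1$, and redefine
$$g_t=Q_t(g_{t-1}+\varepsilon),\qquad f_t=\mathbf 1\{g_t\le b\}\,Q_tf_{t-1},\qquad R_t=\frac{\langle f_t\rangle_t}{\langle g_t\rangle_t}.$$
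Then $0\le f_t\le g_t$, and $g_t\le b$ wherever $f_t>0$. Also
$$g_t=Q_t\cdots Q_11+\varepsilon\sum_{j=1}^tQ_t\cdots Q_j1, \tag{6}$$
so $g_t$ and $\mu(g_T)$ are positive and finite by (5).

The proof of Lemma 4.1 needs its upper bound on $g(Y_k)$ only where $f(Y_k)>0$. It therefore applies to these functions with $c=0$ and with $b$ in place of $1$. Since $b=\langle\varepsilon\rangle_{t-1}$, equation (2) gives
$$\mathbb E_tR_{t-1}\ \ge\ \frac{\mathbb E_t\langle f_{t-1}\rangle_{t-1}}{\mathbb E_t\langle g_{t-1}+\varepsilon\rangle_{t-1}}\ =\ \frac{\langle Q_tf_{t-1}\rangle_t}{\langle g_t\rangle_t}\ \ge\ R_t.$$
Chaining as before,
$$\mathbb P(X_K\in A\mid y_{0:T})\ \ge\ \nu_K(A):=\frac{\mu(f_T)}{\varepsilon+\mu(g_T)}.$$

The set function $\nu_K$ is a measure. Since $f_T\le Q_T\cdots Q_1\mathbf 1_A$, equations (4) and (6) show that it also lies below the target:
$$\nu_K(A)\le\frac{\mu(Q_T\cdots Q_1\mathbf 1_A)}{\mu(Q_T\cdots Q_11)}=q(s_0\in A\mid y_0).$$
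Given $y_{0:T}$, the total variation error is thus at most $1-\nu_K(\mathbb R^n)$.

Take $A=\mathbb R^n$ and let $K\to\infty$. By (6), each indicator $\mathbf 1\{g_t\le b\}$ increases pointwise to $1$. Monotone convergence, applied successively for $t=1,\dots,T$ and then under $\mu$, gives $\mu(f_T)\uparrow\mu(Q_T\cdots Q_11)$. By (5) and (6), $\varepsilon+\mu(g_T)$ has the same positive limit. Hence $\nu_K(\mathbb R^n)\to1$ for every motif path. Averaging over $y_{1:T}$ and using bounded convergence completes the proof. ∎
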